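# Fixed-Precision Transformers without Positional Encoding: A Simpler Proof of Finiteness and Co-finiteness

Claude

*Autonomous unpublished manuscript*

## Abstract

This study gives a short, self-contained proof that fixed-precision Transformer decoders with infinity-free attention scores and no positional encoding recognize exactly the finite and co-finite languages.

Both directions rest on the absence of underflow. On long inputs, the softmax denominator overflows and attention vanishes. On short inputs, uniform attention over the smallest positive float counts. Two counts identify the input, so neither an injective encoding nor universal approximation is needed.

The original argument relies tacitly on four conventions, which we state. The upper bound is false if any one of them is dropped. The lower bound holds in every IEEE 754 rounding mode.

## 1. Introduction

What a Transformer (Vaswani et al., 2017) can recognize depends on its arithmetic. Unbounded precision allows Turing-completeness (Pérez et al., 2021), logarithmic precision confines a forward pass to $TC^0$ (Merrill & Sabharwal, 2023a), and fixed-precision encoders lie within a counting logic (Chiang et al., 2023).

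The anonymous paper *The Expressivity of Fixed-Precision Transformers without Positional Encoding*, called *the source* below, identifies a much smaller class. Its Theorem 5.2 says that fixed-precision decoders without positional encoding, whose query-key products are never infinite, recognize exactly the finite and co-finite languages.

The source names no rounding mode and allows any decoding budget $t\in\Omega(1)$. **Read with no further conventions, its upper bound is false.** In particular, it fails under round-to-nearest. We prove it under conventions (C1)–(C4) of § 4.3, which spell out what the source's own argument uses. Table 1 summarizes the results.

Table 1. Status of the two bounds. Both are proved in § 5 under the conventions, and § 6 treats the other modes.

| Arithmetic | (C1)–(C4), e.g. rounding upward | Other four IEEE 754 modes |
| --- | --- | --- |
| Upper bound | **true** (§ 5.1) | false (§ 6.1) |
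| Lower bound | **true** (§ 5.2) | true (§ 6.2) |

- On long inputs, the next token depends only on the last token. (§ 5.1)
- One layer counts positions, and a second counts matches with each listed word. This uses one head, one decoding step and no start token. (§ 5.2)
- No convention can be dropped from the upper bound. (§ 6.1)

## 2. Related Work

### 2.1. Fixed-Precision Transformers and Expressivity

**Finite and co-finite languages** The source's characterization also appears in Negishi et al. (2025). The idea that the denominator overflows is the source's, and § 5.1 is a shorter, completed form of that argument. Earlier, Merrill & Sabharwal (2023b) observed that only boundedly many fixed-precision attention weights can be nonzero.

**Other arithmetic** Under different numerical semantics, Li & Cotterell (2025) obtain the $\mathcal R$-trivial languages, and Nowak et al. (2026) obtain classes up to the star-free languages. Their lower bounds include the finite languages. However, the first passes through temporal logic and uses strict masking and growing depth. The second uses semigroup decompositions and allows arbitrary maps between layers.

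**Position and counting** Kazemnejad et al. (2023) recover positions from a start token. Without one, exact attention cannot distinguish the positions of a constant string (see Furuya et al., 2026), so we exploit rounding. The closest precedent is Ahvonen et al. (2025), who use underflow to count in graph transformers. Lemma 5.4 and § 6.2 are variants of that idea. Park et al. (2026) instead extract order from non-associative addition.

### 2.2. Feed-Forward Networks and Exact Representation

Our three-unit ReLU equality test is folklore. Park et al. (2024) study such indicator functions under floating-point operations. We check the required case directly, and our proofs invoke none of the results in this section.

## 3. Preliminaries

For a string $x$, we write $|x|$ for its length, $x_i$ for its $i$-th token and $x_{1:i}$ for its prefix of length $i$.

### 3.1. Finite and Co-finite Languages

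**Definition 3.1.** Let $\Sigma$ be a finite alphabet. A language $L\subseteq\Sigma^*$ is *co-finite* if $\Sigma^*\setminus L$ is finite.

Thus $L$ is finite or co-finite exactly when membership in $L$ is constant on all sufficiently long strings.

### 3.2. $p$-precision Floating-Point Numbers

Let $\mathbb D_p$ be the $p$-bit IEEE 754 binary format (IEEE, 2019), including $\pm\inf$ and $\mathrm{nan}$. Write $\varepsilon$ for its smallest positive element, $M$ for its largest finite element, and $R=2^m$, where $m$ is the number of significand bits. Every finite float is an integer multiple of $\varepsilon$. For integers $|k|\le R$, both $k$ and $k\varepsilon$ are floats. Moreover $R\varepsilon\le1$, and $R\to\infty$ as $p\to\infty$.

Each operation, including $\exp$, applies a monotone rounding map $\mathrm{rd}$, which fixes floats, to the exact result. Special values follow IEEE 754, so $\mathrm{nan}$ propagates and $0\cdot\inf=\inf/\inf=\mathrm{nan}$. All sums follow one of two rules. Either they are computed exactly and rounded once, or they are computed by rounded additions in an order depending only on the number of terms. An affine map forms its full matrix product and then adds its bias.

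**Fact 3.2.** *Apply a linear form with integer coefficients of one sign to nonnegative finite floats. If its exact value has magnitude at most $R\varepsilon$, it is computed exactly. Otherwise the result has the correct sign and magnitude at least $R\varepsilon$.*

Indeed, intermediate results are exact until one exceeds $R\varepsilon$ in magnitude. Monotonicity then keeps it, and every sum containing it, at magnitude at least $R\varepsilon$.

## 4. Transformer Decoder

### 4.1. The Model

The vocabulary is $\Sigma\cup\mathbb V$, where the finite set $\mathbb V$ of special tokens contains $\langle\mathrm{sep}\rangle$ and $\langle\mathrm{eos}\rangle$.

**Definition 4.1.** On input $x_1\cdots x_n$, the decoder starts from $h_i=\mathrm{emb}(x_i)\in\mathbb D_p^d$. Each layer has affine maps $Q,K,V$ and computes

$$
e_{ij}=\exp\big(Q(h_i)K(h_j)^\top\big),\qquad Z_i=\sum_{j\le i}e_{ij},\qquad \mathrm{Attn}_i=\sum_{j\le i}\frac{e_{ij}}{Z_i}\,V(h_j).
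$$

It then updates $h_i\leftarrow h_i+\mathrm{Attn}_i$, followed by $h_i\leftarrow h_i+\mathrm{FFN}(h_i)$. An affine map turns the final $h_n$ into one logit per token. The output $\mathrm{TDec}(x)$ is the token of largest logit, with ties broken in a fixed order.

The source leaves the form of the FFN open. Our upper bound allows any position-wise map, and our constructions use one hidden layer of ReLU units $\rho(z)=\max(z,0)$. The depth and the dimensions do not depend on the input.

### 4.2. Generation and the Recognized Language

**Definition 4.2.** Fix a nonempty $F\subseteq\mathbb V$ and a budget $t:\mathbb N\to\mathbb N$. Starting from $w\langle\mathrm{sep}\rangle$, repeatedly append the decoder's output. Then $w\in L(\mathrm{TDec},F)$ if one of the first $t(|w|)$ outputs lies in $F$.

The source's recursion can also be read as appending only the latest output to $w\langle\mathrm{sep}\rangle$. Our proofs apply unchanged to that reading.

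### 4.3. Confirmation of Conventions

- **(C1) No underflow.** If $z>0$, then $\mathrm{rd}(z)>0$.
- **(C2) Overflow.** A sum of positive terms whose exact value is at least $2M$ evaluates to $+\inf$.
- **(C3) Defined output.** No input produces a $\mathrm{nan}$ logit.
- **(C4) Monotone budget.** The function $t$ is non-decreasing.

The source uses (C1), for $\exp$, and (C2) when it infers from finite scores that the denominator reaches $+\inf$. It uses (C3) in treating greedy decoding as a total function. It uses (C4) in passing from one long accepted string to all longer ones.

Conventions (C1) and (C2) hold in the IEEE 754 mode that rounds upward, under either summation rule, because rounding never decreases a result. They also hold for once-rounded sums under round-to-nearest modified to return $\varepsilon$ on positive underflow. Our upper bound, like the source's, needs (C1) only for $\exp$. We remove (C1) from the lower bound in § 6.2.

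## 5. Main Result 1: A Short Proof of Finiteness and Co-finiteness

**Assumption 5.1** (Infinity-Freeness). In every layer, $Q(y)K(y')^\top\ne\pm\inf$ for all $y,y'\in\mathbb D_p^d$.

The choice $Q=K=0$ satisfies this assumption, since the score is $0$ on finite arguments and $\mathrm{nan}$ on all others.

**Theorem 5.2.** *Under (C1)–(C4), the following hold.*

1. **(upper bound)** *For every precision, every decoder satisfying Assumption 5.1, and all $t$ and $F$, the language $L(\mathrm{TDec},F)$ is finite or co-finite.*
2. **(lower bound)** *Every finite or co-finite language is recognized, at some precision and with $t=1$, by a two-layer, single-head decoder satisfying Assumption 5.1.*

### 5.1. Proof of the Upper Bound

**Lemma 5.3.** *There is a map $g$ on tokens such that $\mathrm{TDec}(x_1\cdots x_n)=g(x_n)$ whenever $n\ge 2M/\varepsilon$.*

*Proof.* Consider position $n$ in any layer. By Assumption 5.1 and (C1), each $e_{nj}$ is at least $\varepsilon$ or is $\mathrm{nan}$. By (C2), $Z_n$ is $+\inf$ or $\mathrm{nan}$. Hence every weight $e_{nj}/Z_n$, and so every coordinate of $\mathrm{Attn}_n$, is $0$ or $\mathrm{nan}$. A $\mathrm{nan}$ would survive the residual additions and reach the logits, contrary to (C3). So $\mathrm{Attn}_n=0$ in every layer, and the final $h_n$ depends only on $x_n$. $\square$

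For $|w|\ge2M/\varepsilon$, the $r$-th output is therefore $g^r(\langle\mathrm{sep}\rangle)$. Let $r_0$ be the least $r\ge1$ for which this token lies in $F$, or $\infty$ if there is none. For all such $w$,

$$
w\in L(\mathrm{TDec},F)\iff t(|w|)\ge r_0. \tag{1}
$$

By (C4), the right side is eventually true or eventually false. This proves part 1. $\square$

### 5.2. Proof of the Lower Bound

**Lemma 5.4** (Uniform Attention Counts). *Let $Q=K=0$ and let $h_1,\dots,h_i$ be finite. Fix a coordinate in which every value $V(h_j)$ is $0$ or $\varepsilon$. That coordinate of $\mathrm{Attn}_i$ is finite. It equals the floating-point sum of the values, except that it may be $0$ when $i>R$.*

*Proof.* The denominator $Z_i\ge1$ is a sum of $i$ ones. If it overflows, then $i>R$ and all weights are $0$. Otherwise the common weight $\alpha$ lies in $(0,1]$, and (C1) gives

$$
\mathrm{rd}(\alpha\varepsilon)=\varepsilon .
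$$

So weighting changes no value. By monotonicity, the sum of the values is at most $Z_i$. $\square$

*Proof of part 2.* Let $S=L$ if $L$ is finite, and $S=\Sigma^*\setminus L$ otherwise. Put $U=\{w\langle\mathrm{sep}\rangle: w\in S\}$, and let $N\ge1$ bound the lengths of its members. Identify the tokens with $0,\dots,B-1$, and choose $p$ so that $R\ge4BN(N+1)$.

Use coordinates $\mathsf{tok}$, $\mathsf{pos}$, $\mathsf{out}$, and one coordinate $\mathsf m_u$ for each $u\in U$. Embed the token $a$ as $\mathsf{tok}=a\varepsilon$, with zeros elsewhere. Take $Q=K=0$ in both layers.

**First attention layer: count positions.** Use the constant value $\varepsilon$ in $\mathsf{pos}$ and $0$ elsewhere. By Lemma 5.4 and Fact 3.2, position $i\le R$ receives $\mathsf{pos}=i\varepsilon$. A later position receives $0$ or a finite number at least $R\varepsilon$.

**First feed-forward network: flag matches.** On multiples $z$ of $\varepsilon$, the function

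$$
\delta_c(z)=\rho\big((c+1)\varepsilon-z\big)-2\rho\big(c\varepsilon-z\big)+\rho\big((c-1)\varepsilon-z\big)
$$

equals $\varepsilon$ at $z=c\varepsilon$ and $0$ elsewhere. With $z=B\cdot\mathsf{pos}+\mathsf{tok}$, let the FFN write at position $i$

$$
\mathsf m_u=\sum_{k=1}^{|u|}\delta_{Bk+u_k}(z)=
\begin{cases}\varepsilon&\text{if } i\le|u| \text{ and } x_i=u_i,\\ 0&\text{otherwise.}\end{cases} \tag{2}
$$

Rounding does not affect (2). By Fact 3.2, the units are exact when $z\le R\varepsilon$, and they all correctly return $0$ when $z>R\varepsilon$. Each unit is at most $B(N+1)\varepsilon$, so every partial sum in (2) has magnitude at most $R\varepsilon$.

**Second attention layer: count matches.** Let $V$ keep the coordinates $\mathsf m_u$ and erase the others. By Lemma 5.4 and the residual connection, $\mathsf m_u$ at position $n$ becomes its own flag plus the sum of the flags at positions $1,\dots,n$, or possibly $0$ if $n>R$. This is at most $(|u|+1)\varepsilon$. Equality means that $n\le|u|$ and that all $|u|$ positions match, that is, $x_{1:n}=u$.

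**Second feed-forward network: threshold.** Write

$$
\mathsf{out}=\sum_{u\in U}\rho\big(\mathsf m_u-|u|\varepsilon\big),
$$

which is exactly $\varepsilon$ if $x_{1:n}\in U$ and $0$ otherwise.

**Output.** Give $\langle\mathrm{eos}\rangle$ the logit $2\,\mathsf{out}-\varepsilon$ if $L$ is finite, and its negative otherwise. Give every other token the logit $0$. All coordinates stay finite on every input, so (C3) holds. The first output on $w\langle\mathrm{sep}\rangle$ is $\langle\mathrm{eos}\rangle$ exactly when $w\in L$. Take $F=\{\langle\mathrm{eos}\rangle\}$. $\square$

## 6. Main Result 2: The Role of the Conventions

The proof of Theorem 5.2 is complete. This section shows which parts survive without the conventions.

### 6.1. The Upper Bound Needs Each Convention

**Proposition 6.1.** *The upper bound fails if any one of (C1)–(C4) is dropped. It also fails in each of the four IEEE 754 modes other than rounding upward, under either summation rule.*

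*Proof.* Use binary32, $\Sigma=\{a,b\}$ and $F=\{\langle\mathrm{eos}\rangle\}$. Unspecified parameters are zero, and $t=1$ except in the last case. Each language below is neither finite nor co-finite.

**Without (C1).** Use any of the four modes. Embed $\langle\mathrm{sep}\rangle$ as $(2^{104},0,0)$ and $b$ as $(0,-2^{104},0)$. In the first layer, put

$$
Q(y)=(2^{-100}y_1,0,0),\quad K(y)=(2^{-100}y_2,0,0),\quad V(y)=(0,0,2^{-104}y_1).
$$

Finite arguments give scores of magnitude at most $2^{56}$, and all others give $\mathrm{nan}$. So Assumption 5.1 holds.

The score from $\langle\mathrm{sep}\rangle$ to $b$ is $-256$, whose exponential rounds to $0$. All other scores between tokens are $0$, so every denominator is at least $1$. The final $y_3$ is $1$ if $w\in b^*$, and at most $1/2$ otherwise. The $\langle\mathrm{eos}\rangle$ logit $y_3-3/4$ therefore recognizes $b^*$. With round-to-nearest and once-rounded sums, (C2)–(C4) all hold.

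**Without (C2).** Sum from left to right, using round-to-nearest-even modified to satisfy (C1). With $Q=K=0$, the denominator stalls at $2^{24}$, so the exception in Lemma 5.4 never occurs. Take $d=1$, embed $a$ as $\varepsilon$, and let $V(y)=y$ in the first layer. The $\langle\mathrm{eos}\rangle$ logit $2y-\varepsilon$ recognizes $\Sigma^*a\Sigma^*$.

**Without (C3).** Round upward, take $d=1$, embed $a$ as $M$, and let $V(y)=2y$ in the first layer. The $\langle\mathrm{eos}\rangle$ logit $0\cdot y+1$ is $\mathrm{nan}$ exactly when $a$ occurs. If this counts as rejection, the language is $b^*$.

**Without (C4).** With one-hot embeddings, the output map alone can emit $a$ after $\langle\mathrm{sep}\rangle$ and $\langle\mathrm{eos}\rangle$ after $a$. The budget $t(n)=1+(n\bmod2)$ then gives the strings of odd length. $\square$

Equation (1) does not use (C4), so it describes the long accepted strings even for such budgets.

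### 6.2. Lower Bound for Every Rounding Mode

**Proposition 6.2.** *Part 2 of Theorem 5.2 holds in all five IEEE 754 modes, under either summation rule.*

*Proof.* Keep $U$, $B$, $\mathsf{tok}$, $\mathsf{out}$, the output map and $Q=K=0$ from § 5.2, and let $N$ be a power of two. Replace $\mathsf{pos}$ by a block of $2N$ coordinates. Replace the $\mathsf m_u$ by one coordinate $(k,a)$ for each $1\le k\le N$ and each token $a$. We measure activations in units of $\varepsilon$ and put $T=2N^2+B$.

**Equality tests.** Choose distinct primes $q_1,\dots,q_d>T$ and let $\lambda_c=\prod_{c'\ne c}q_{c'}$. Suppose $h\in\mathbb Z_{\ge0}^d$ and $y\in\{0,\dots,T\}^d$ satisfy $\lambda\cdot h=\lambda\cdot y$. Then $h_c\equiv y_c\pmod{q_c}$, so $h_c\ge y_c$ for all $c$, and hence $h=y$. Thus $\delta_{\lambda\cdot y}(\lambda\cdot h)$ tests whether $h=y$. As in § 5.2, the sums of tests used below are exact once $R$ is large enough in terms of $N$ and $B$.

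**First layer.** Use the constant value $(1,2,\dots,2N)$ in the position block. At position $i$, each entry of the block is a sum of $i$ copies of a nonnegative integer. It is therefore $0$ or at least $\min(i,R)$.

If $i\le N$, some entry equals $i$. This is clear for $i=1$. Otherwise the weight satisfies $1/N\le\alpha\le1/2$. Each mode rounds all of $(1/2,1]$ or all of $[1,3/2)$ to $1$, and each of these intervals contains some $c\alpha$ with $1\le c\le2N$.

So the least positive entry is $i$ when $i\le N$, while no entry lies in $[1,N]$ when $i>N$. For $i\le N$, all coordinates are at most $T$. Using equality tests, the FFN writes $N$ into coordinate $(i,x_i)$ when $i\le N$, and writes nothing otherwise.

**Second layer.** Let $V$ keep only the coordinates $(k,a)$. At a position $n\le N$ we have $1\le\alpha N\le N$, so coordinate $(k,a)$ becomes positive exactly when $k\le n$ and $x_k=a$. The resulting vector determines $x_{1:n}$ and has entries at most $T$. Its position block separates it from every vector at a position beyond $N$. The FFN writes into $\mathsf{out}$ the sum of the tests for the vectors arising from $U$.

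Finally, in ordinary units every value is at most $2N\varepsilon\le1$. Attention therefore stays finite as in Lemma 5.4, and (C3) holds. $\square$

## 7. Discussions

### 7.1. What Makes the Proof Simpler?

The source's lower bound computes $1/i$, scales embeddings by it, encodes the input as $\sum_k\mathrm{emb}(w_k)/k$, and decodes by universal approximation. Completing that route requires repairs as well as an error analysis. Its Equation (5) averages the constant $1$, which gives $1$ rather than $1/i$. Its encoding, taken exactly, is injective for no embedding: $babbbb$ and $bbabba$ collide because $\frac12=\frac13+\frac16$.

Section 5.2 replaces all four steps by the identity $\mathrm{rd}(\alpha\varepsilon)=\varepsilon$, used twice, and exact arithmetic on small integers. Every parameter is explicit. The model dimension is $|S|+3$, and $O(\log(BN))$ significand bits suffice. In the upper bound, the single map $g$ replaces the comparison of two inputs through every layer and decoding step.

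### 7.2. Scope

Lemma 5.3 applies unchanged to several heads, output projections and layer normalization. Each head still returns $0$ or $\mathrm{nan}$, and the other maps act position-wise and propagate $\mathrm{nan}$. The choice of arithmetic matters more. By Proposition 6.1, the upper bound does not apply to implementations that use default IEEE 754 rounding.

## 8. Conclusion

In § 5, we proved the finite and co-finite characterization from two observations: attention vanishes on long inputs, and it counts on short ones. In § 6, we showed that the upper bound needs each stated convention, while the lower bound holds in every IEEE 754 rounding mode.

## References

Ahvonen, V., Funk, M., Heiman, D., Kuusisto, A., and Lutz, C. Expressive power of graph transformers via logic. arXiv:2508.01067, 2025.

Anonymous. The expressivity of fixed-precision Transformers without positional encoding. Manuscript.

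Chiang, D., Cholak, P., and Pillay, A. Tighter bounds on the expressivity of transformer encoders. *ICML*, 2023.

Furuya, T., de Hoop, M. V., and Peyré, G. Universality and generalization of causal transformers across context lengths. arXiv:2609.35055, 2026.

IEEE. *IEEE Standard for Floating-Point Arithmetic*. IEEE Std 754-2019, 2019.

Kazemnejad, A., Padhi, I., Natesan Ramamurthy, K., Das, P., and Reddy, S. The impact of positional encoding on length generalization in transformers. *NeurIPS*, 2023.

Li, J. and Cotterell, R. Characterizing the expressivity of fixed-precision transformer language models. *NeurIPS*, 2025. arXiv:2505.23623.

Merrill, W. and Sabharwal, A. The parallelism tradeoff: Limitations of log-precision transformers. *TACL*, 2023a.

Merrill, W. and Sabharwal, A. A logic for expressing log-precision transformers. *NeurIPS*, 2023b. arXiv:2210.02671.

Negishi, N., Taniguchi, M., Sakaguchi, K., and Inui, K. Finiteness and co-finiteness of the languages recognized by constant-precision floating-point Transformer decoders (in Japanese). *Annual Meeting of the Association for Natural Language Processing*, A5-5, 2025.

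Nowak, F., Cotterell, R., and Boumasmoud, R. A compositional theory of causally masked transformers. arXiv:2607.26988, 2026.

Park, S., Park, Y., and Hwang, G. On the expressive power of floating-point transformers. arXiv:2601.16450, 2026.

Park, Y., Hwang, G., Lee, W., and Park, S. Expressive power of ReLU and step networks under floating-point operations. arXiv:2401.15121, 2024.

Pérez, J., Barceló, P., and Marinkovic, J. Attention is Turing-complete. *JMLR*, 2021.

Vaswani, A., et al. Attention is all you need. *NeurIPS*, 2017.
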